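# Entrainment and Chaos in Quaternion Sliding Control: From a Sharp Disturbance Threshold to Two Exceptional Sliding Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the quaternion sliding controller used in cascaded geometric flight control still forgets its initial condition under a disturbance torque $d$. With sliding gain $\lambda$ and a feedback gain $K$ proportional to the inertia tensor, the attitude loop is exponentially convergent whenever $\sup_t\|K^{-1}d\|<2\lambda$. Arbitrarily slightly above this level, square-wave torques can produce horseshoes, stable subharmonics of any prescribed order and, by a theorem of Viana, strange attractors. We then replace the controller's sign function by an arbitrary smooth function. Up to scale, exactly two choices exclude chaos under periodic disturbances of every size: the unsigned quaternion error and the classical rotation matrix error. For these two, an exponentially stable response, when one exists, attracts almost every initial condition. For all others, periodic disturbances of unrestricted amplitude can make the attitude return map approximate any diffeomorphism of $SO(3)$ isotopic to the identity.

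## I. Introduction

Aerial vehicles operate under persistent torques from gusts, payloads, and damaged rotors. An error bound limits how far such a torque can push the vehicle, but does not say whether the response is repeatable. Repeatability is the subject of convergent systems theory [1] and contraction analysis [2]. A convergent system has one steady-state response to each input, and entrains to periodic inputs.

Lee et al. [3] built their geometric tracking controller on the skew-symmetric part of the error rotation matrix, which was later used in a sliding variable [4]. Lopez and Slotine [5] proposed a quaternion sliding variable whose sign switch prevents unwinding. Lopez [6] placed it in a cascaded flight controller and described the undisturbed loop as exponentially convergent. The disturbance results in [5], [6] are error bounds, as are the input-to-state estimates for attitude filters in [7] and for systems on manifolds in [8]. Chaos is known in other controlled rigid bodies [9], and in periodically forced systems that converge under all constant inputs [10]. To our knowledge, it has not been asked when the *disturbed* sliding controller is convergent, or how the answer depends on the sliding variable.

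This work makes three contributions, all for a gain proportional to the inertia tensor. First, we find the exact disturbance level below which the attitude loop of [6] remains exponentially convergent. Second, we prove that chaos is possible immediately above that level, however strongly the loop is damped. Third, we classify the sliding variables obtained by replacing the sign with a smooth function. Two of them cannot be driven chaotic by any periodic disturbance, and all the rest can.

Several tools are borrowed. The linear lifts in Lemma 1 are known for coupled oscillators [11], [12] and Rayleigh quotient flows [13]. Reducing a slow saddle-node passage to a one-dimensional map goes back to [14], and rescaling to the quadratic family is used as in [15], [16]. The classification uses Lie saturation [17]. Its closest precedents are the systems controllable on diffeomorphism groups constructed in [18], and the generation of all polynomial vector fields by the affine and conformal ones [19].

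*Notation:* A quaternion is written $q=(q^\circ,\vec q\,)$, the identity is $\mathbf 1=(1,0)$, and vectors in $\mathbb R^3$ are treated as pure quaternions. As in [6], $\mathrm{sgn}(0)=1$. The operators $\nabla$, $\nabla^2$, $\mathrm{div}$, and $\Delta$ are the gradient, Hessian, divergence, and Laplacian on $\mathbb S^3$.

## II. Preliminaries

The disturbed rotational dynamics are $J\dot\omega=-\omega\times J\omega+\tau+d(t)$, with $d$ bounded and measurable. Let $q\in\mathbb S^3$ be the *error* quaternion, $R_e$ its rotation matrix, and $\omega_e=\omega-R_e^\top\omega_d$, so that $\dot q=\frac12q\otimes\omega_e$. Given $\varphi:[-1,1]\to\mathbb R$ with $\varphi(1)>0$, consider

$$s=\omega_e+2\lambda\varphi(q^\circ)\vec q=\omega-\omega_r,\qquad \tau=\omega\times J\omega+J\dot\omega_r-Ks.\tag{1}$$

The controller of [6] has $\varphi=\mathrm{sgn}$, with the sign held fixed when computing $\dot\omega_r$. The choice $\varphi\equiv1$ is the unsigned quaternion error. The choice $\varphi(q^\circ)=q^\circ$ is the rotation matrix error of [3], [4], since $R_e-R_e^\top=4q^\circ[\vec q\,]_\times$.

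Throughout, $K=kJ$ and $k,\lambda>0$. We measure time in units of $1/\lambda$, divide $s$ by $2\lambda$, and set

$$v=\frac{\omega_e}{2\lambda},\qquad w=\frac{K^{-1}d}{2\lambda},\qquad \kappa=\frac k\lambda .$$

For smooth $\varphi$ the closed loop is

$$\dot q=q\otimes s+\varphi(q^\circ)(\mathbf 1-q^\circ q),\qquad \dot s=\kappa(w-s).\tag{2}$$

For $\varphi=\mathrm{sgn}$, writing $\sigma=\mathrm{sgn}(q^\circ)$, it is

$$\dot q=q\otimes v,\qquad \dot v=-\sigma\dot{\vec q}+\kappa(w-s),\qquad s=v+\sigma\vec q.\tag{3}$$

Solutions of (3) are forward complete Carathéodory solutions, and for (3) we identify $q$ with $-q$. While $q^\circ>0$, (3) coincides with (2) for $\varphi\equiv1$. When $q^\circ$ reaches zero with $\dot q^\circ<0$, the solution continues uniquely. Passing to the representative with $q^\circ\geq0$ then amounts to the reset

$$(q,s)\mapsto(-q,\;s-2\vec q\,),\tag{4}$$

after which $\dot q^\circ>0$. We call this a *transversal switch*.

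**Lemma 1.** *Let $c>0$.*

*(i) If $\varphi\equiv c$, the first equation of (2) is solved by $q=(Z^\circ,\vec Z)/Z_*$, where $Z=(Z_*,Z^\circ,\vec Z)\in\mathbb R^5$ starts at $(1,q(0))$ and*

$$\dot Z_*=cZ^\circ,\qquad \dot Z^\circ=cZ_*-s^\top\vec Z,\qquad \dot{\vec Z}=Z^\circ s+\vec Z\times s.\tag{5}$$

*This system preserves $Z_*^2-(Z^\circ)^2-\|\vec Z\|^2$.*

*(ii) If $\varphi(q^\circ)=cq^\circ$, it is solved by $q=Z/\|Z\|$, where $Z\in\mathbb R^4$ starts at $q(0)$ and $\dot Z=Z\otimes s+cZ^\circ\mathbf 1$.*

*Proof.* Differentiate the quadratic form and the two quotients. In (i), $Z_*$ cannot vanish because $Z\ne0$ stays on the null cone. ∎

## III. Main Results

### A. Overview

We first locate the disturbance level at which (3) stops being exponentially convergent, and then construct chaotic responses just above it. Next we classify the smooth sliding variables and discuss the consequences for design. Three technical lemmas are deferred to the Appendix.

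**Definition 1 (cf. [1]).** A solution is *exponentially stable* if it is locally exponentially stable in $(q,v)$, uniformly in the initial time. For a given $w$, the closed loop is *exponentially convergent* if it has an exponentially stable solution, defined and bounded on $\mathbb R$, that every solution approaches exponentially.

For periodic $w$, the *period map* advances the state by one period of $w$. A *strange attractor* of a map is a compact invariant set whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent.

### B. Exponential Convergence Below the Threshold

**Theorem 1.** *If $M=\sup_t\|w(t)\|<1$, then (3) is exponentially convergent, at every rate below $\min\{\kappa,\sqrt{1-M^2}\}$. If $w$ is also periodic, the steady state has the same period. Exponential convergence fails for every constant $w$ with $\|w\|=1$.*

*Proof.* Because $s$ jumps, we differentiate in the sense of distributions. The function $\dot q^\circ=-\vec q^{\,\top}v$ is locally absolutely continuous, and almost everywhere

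$$\|s\|^2=\|v\|^2+\|\vec q\,\|^2-2\tfrac{d}{dt}|q^\circ|.$$

Kato's inequality gives $\frac{d^2}{dt^2}|q^\circ|\ge\sigma\ddot q^\circ$. The value of $\mathrm{sgn}(0)$ does not matter, since $\dot q^\circ=\ddot q^\circ=0$ almost everywhere on $\{q^\circ=0\}$. Hence

$$\tfrac{d}{dt}\|s\|^2\le2s^\top(\dot v+\sigma\dot{\vec q}\,)=2\kappa s^\top(w-s)\le\kappa(M^2-\|s\|^2).$$

Fix $M<M_1<M_2<1$. For almost all large $t$ we have $\|s\|\le M_1$, and so

$$\tfrac{d}{dt}|q^\circ|=\|\vec q\,\|^2-\sigma\vec q^{\,\top}s\ge\|\vec q\,\|(\|\vec q\,\|-M_1).$$

Up to the sign of $q$, every solution therefore enters the compact forward invariant set

$$\mathcal K=\Big\{\|s\|\le M_1,\ q^\circ\ge\sqrt{1-M_2^2}\Big\}.$$

For two solutions in $\mathcal K$, the difference $s_1-s_2$ decays at rate $\kappa$. The identity

$$(q_1-q_2)^\top(q_1^\circ q_1-q_2^\circ q_2)=\tfrac12(q_1^\circ+q_2^\circ)\|q_1-q_2\|^2$$

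and the skew-symmetry of $q\mapsto q\otimes s$ give the Dini derivative bound

$$D^+\|q_1-q_2\|\le-\sqrt{1-M_2^2}\,\|q_1-q_2\|+\|s_1-s_2\|.$$

Thus solutions started in $\mathcal K$ at times $t_0\to-\infty$ converge to the unique solution that stays in $\mathcal K$ for all time. By uniqueness, it inherits any period of $w$. Since $M_1,M_2$ may be taken arbitrarily close to $M$, this solution stays a positive distance from the boundary of $\mathcal K$. Exponential stability and the stated rates follow.

Finally, let $w\equiv n$ with $\|n\|=1$. Then $s=n$, $q=(2t,(t^2-1)n)/(t^2+1)$ solves (3) for $t>0$. It differs from its time shifts by order $t^{-2}$, which rules out exponential convergence. ∎

### C. Chaos Above the Threshold

Let $n,n'$ be unit vectors with $n'\ne-n$. Consider the $2T$-periodic square wave

$$w=mn\ \text{ on }[0,T),\qquad w=mn'\ \text{ on }[T,2T).\tag{6}$$

Let $Q$ be the rotation by $\pi$ about $n+n'$, which exchanges $n$ and $n'$. Applied to both $\vec q$ and $s$, it maps solutions for $w$ to solutions for $Qw$. If $S$ advances (3) through the first half period, the period map is therefore $H^2$, where $H=Q\circ S$.

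**Theorem 2.** *Fix any $\kappa>0$ and any integer $N\ge2$. There are $n,n'$ and $m_0>1$ such that, for every $m\in(1,m_0)$, the system (3), (6) has the following properties.*

*(i) For an open interval of $T$, the map $H$ is conjugate on a compact invariant set to the full shift on two symbols.*

*(ii) For an open interval of $T$, the period map has an exponentially stable orbit of least period $N$.*

*(iii) For a set of $T$ of positive Lebesgue measure, $H$ has a strange attractor.*

For $m$ slightly above one, the error creeps toward $180^\circ$ for a long time and then switches. During the creep, almost everything about the initial state is forgotten except the timing of the switch. The proof shows that nearly reversing the torque folds this timing variable.

Part (iii) relies on Viana's theorem on quadratic-like families [16], which extends [15] to any dimension. We use it in the following form. *There are a finite $r$ and a compact set of $(c,z,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^5$ such that any smooth family of embeddings sufficiently $C^r$-close on that set to*

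$$(z,\zeta)\mapsto(c-z^2,\,0)\tag{7}$$

*has a strange attractor for a positive measure set of $c$ near $2$.* The substitution $z=cx$ gives the form $1-cx^2$ used there.

*Proof.* Let $\mathcal U=\{(q,s):q^\circ>0,\ \|s\|<1\}$. Let $\gamma_n(t)$ solve (2) with $\varphi\equiv1$ and $w\equiv n$, starting from $q=(0,-n)$, $s=-n$. Put

$$m=\sqrt{1+\nu^2},\qquad T=\pi/\nu+a.$$

By Lemma 2, $\gamma_n(t)\in\mathcal U$ for $t>0$, and there is a smooth function $F_n$ on $\mathcal U$ such that

$$H(x)\longrightarrow\gamma_{n'}\big(a+F_n(x)\big)\qquad(\nu\to0).\tag{8}$$

The convergence is in $C^r$ jointly in $(x,a)$, for every $r$, on compact sets where $a+F_n(x)>0$. Each solution involved makes one transversal switch. It can thus be retraced uniquely and smoothly, so $H$ is an embedding there.

On the curve $\gamma_{n'}$, the limit map is $t\mapsto a+h(t)$ with $h=F_n\circ\gamma_{n'}$. Take $n'$ at a small angle $\beta>0$ from $-n$. By Lemma 3,

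$$\beta h(\beta y)\longrightarrow\frac{4y}{4y^2+\mu^2}\qquad(\beta\to0),\qquad \mu=\frac{\kappa}{\sqrt{1+\kappa^2}},\tag{9}$$

with all derivatives on compact subsets of $y>0$. The limit has a nondegenerate maximum at $y=\mu/2$. So $h$ has a critical point $t_*=\beta(\mu/2+o(1))$, and $b=-h''(t_*)/2>0$ is of exact order $\beta^{-3}$. Moreover, $h^{(j)}=O(\beta^{-1-j})$ on $|t-t_*|\le\beta\mu/4$.

Substitute $t=t_*+z/b$ and $a=t_*-h(t_*)+c/b$. The one-dimensional map becomes

$$z\mapsto c+b\big(h(t_*+z/b)-h(t_*)\big).$$

Its derivatives of order $j\ge3$ are $O(\beta^{2j-4})$, so it tends to $c-z^2$ in $C^r$ on compact sets.

The curve $\gamma_{n'}$ is embedded, because its $s$-component is $(1-2e^{-\kappa t})n'$. Choose tubular coordinates $\Psi(t,\zeta)$, $\zeta\in\mathbb R^5$, with $\Psi(t,0)=\gamma_{n'}(t)$, and write states as $\Psi(t_*+z/b,\delta\zeta)$. First fix $\beta$ small. Next fix $\delta$ so small that $bF_n(\Psi(t_*+z/b,\delta\zeta))$ is $C^r$-close to $bh(t_*+z/b)$. Then $a+F_n=t_*+O(\beta^3)>0$, so (8) applies. For all small $\nu$, the family $H$ is then as $C^r$-close as desired to (7) on any prescribed compact set. The parameter $c$ is an increasing affine function of $T$, so (iii) follows.

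For (i), take $c$ near $6$ and write $H=(6-z^2+E_1,E_2)$, with $E_1,E_2$ small in $C^1$ on $|z|\le4$, $\|\zeta\|\le1$. For each sequence of signs $(\sigma_j)_{j\in\mathbb Z}$, the map

$$(z_j,\zeta_j)_j\mapsto\Big(\sigma_j\sqrt{6-z_{j+1}+E_1(z_j,\zeta_j)},\ E_2(z_{j-1},\zeta_{j-1})\Big)_j$$

is a contraction, in the supremum norm, on sequences in that region. Its fixed point is the unique orbit in the region with $\mathrm{sgn}(z_j)=\sigma_j$. The orbits that stay in the region form a compact set avoiding $z=0$. The coding by signs is therefore a continuous bijection, and hence a conjugacy.

For (ii), the real quadratic family has superstable cycles of every least period [20]. Choose $c$ with such a cycle of period $2N$. All multipliers of the corresponding cycle of (7) vanish, so it persists as a hyperbolic sink of $H$ for nearby $c$. Its least period under $H^2$ is $N$. ∎

**Remark 1.** In case (ii), shifting the response by multiples of $2T$ gives $N$ distinct exponentially stable responses to the same torque.

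### D. Two Exceptional Sliding Variables

Between switches, (3) is the unsigned law. The next result shows that this law is never chaotic, so the switch is essential to Theorem 2.

**Proposition 1.** *Let $\varphi\equiv c$ or $\varphi(q^\circ)=cq^\circ$. Then (2) has the following two properties.*

*(A) For every bounded $w$, each exponentially stable solution attracts almost every solution exponentially in $(R_e,\omega_e)$.*

*(B) For every bounded periodic $w$, the period map has zero topological entropy on every compact invariant set.*

*Proof.* Write the lift in Lemma 1 as $\dot Z=B(s)Z$.

(A) Let $(\bar q,\bar s)$ be exponentially stable, and let $\bar Z(t)$ be the lift of $\bar q(t)$ scaled to unit length. Fix any $s(0)$. Since $s-\bar s\to0$, for large $t_0$ there is an open set of values $q(t_0)$ for which $q-\bar q=O(e^{-\alpha t})$, with $\alpha>0$. The lifts of this set span the ambient space. Choose a basis among them, and let $Z_i(t)$ be the corresponding solutions. Then

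$$\hat Z_i:=Z_i/\|Z_i\|=\bar Z+O(e^{-\alpha t}),\qquad \tfrac{d}{dt}\log\|Z_i\|=\hat Z_i^\top B(s)\hat Z_i.$$

Since $B(s)$ is bounded, $\|Z_i\|/\|Z_1\|=\ell_i+O(e^{-\alpha t})$ for constants $\ell_i>0$. An arbitrary solution $Z=\sum a_iZ_i$ thus satisfies

$$Z/\|Z_1\|=\Big(\sum a_i\ell_i\Big)\bar Z+O(e^{-\alpha t}).$$

Off the hyperplane $\sum a_i\ell_i=0$, we get $q\to\bar q$ for the first law and $q\to\pm\bar q$ for the second, exponentially. In both cases $(R_e,\omega_e)$ converges as claimed. The hyperplane excludes a null set of quaternions for each $s(0)$, and Fubini's theorem gives (A).

(B) A compact invariant set lies in the sphere $\{s=\bar s(0)\}$, where $\bar s$ is now the periodic solution of $\dot s=\kappa(w-s)$. On this sphere the period map is the action of an invertible matrix $G$ on rays. By the Jordan form, every recurrent ray lies in the span of the real and imaginary parts of eigenvectors whose eigenvalues have one common modulus. On each of these finitely many subspaces, $G$ is a multiple of an orthogonal map for a suitable inner product. Every ergodic invariant measure therefore has zero entropy, and the variational principle gives (B). ∎

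Call a vector field on $\mathbb S^3$ *even* if it is invariant under $q\mapsto-q$. Every diffeomorphism of $SO(3)$ isotopic to the identity lifts to the time-one map of a time-dependent even field.

**Proposition 2.** *Let $\varphi\in C^\infty[-1,1]$ be of neither form in Proposition 1. Let $\Phi$ be the time-one map of a smooth time-dependent even field, and let $r$ be finite. There is a smooth periodic $w$ whose period map leaves the sphere $\{s=0\}$ invariant, contracts toward it, and is as $C^r$-close to $\Phi$ on it as desired.*

*Proof.* Take a smooth $\bar s$ compactly supported in an interval $(0,T)$, extend it periodically, and set $w=\bar s+\dot{\bar s}/\kappa$. The period map multiplies $s$ by $e^{-\kappa T}$. On $\{s=0\}$ it is the time-$T$ map of

$$\dot q=q\otimes\bar s(t)+\nabla U(q),\qquad U(q)=\int_0^{q^\circ}\varphi .$$

Let $\Gamma$ be the closure of all these maps in the $C^\infty$ diffeomorphism group. Concatenating inputs shows that $\Gamma$ is a semigroup. Taking $\bar s=0$ shows that it contains $\exp(t\nabla U)$ for $t\ge0$. Pulses with a fixed direction and integral, and with $T\to0$, show that it contains every right translation of $\mathbb S^3$. Rotating $\bar s$ shows that it is normalized by the maps $q\mapsto p\otimes q\otimes p^*$. These maps and the right translations generate $SO(4)$, so $SO(4)$ normalizes $\Gamma$.

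By the Lie–Trotter formula,

$$W=\{X:\exp(tX)\in\Gamma\text{ for all }t\ge0\}$$

is a closed, $SO(4)$-invariant convex cone. Let $\ell$ be a continuous linear functional that is nonnegative on $W$. The average of $\nabla U$ over $SO(4)$ is zero. Hence $\ell$ is nonnegative with zero mean on the orbit of $\nabla U$, so $\ell(\nabla U)=0$. The Hahn–Banach theorem now gives $-\nabla U\in W$.

Thus $\mathfrak g=W\cap(-W)$ is a closed invariant subspace containing $\nabla U$. For $X,Y\in\mathfrak g$, the pushforward of $Y$ by $\exp(tX)$ lies in $\mathfrak g$. Differentiating in $t$ gives $[X,Y]\in\mathfrak g$.

The zonal spherical harmonics of degrees one and two are $2q^\circ$ and $4(q^\circ)^2-1$. By the hypothesis on $\varphi$, the function $U$ has a nonzero component either in both these degrees or in some degree $l\ge3$. Lemma 4 then shows that $\mathfrak g$ contains every even field. Approximating the field that generates $\Phi$ by fields piecewise constant in time gives $\Phi\in\Gamma$. ∎

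**Theorem 3.** *Let $\varphi\in C^\infty[-1,1]$ with $\varphi(1)>0$, and let $\kappa>0$. Each of the properties (A) and (B) holds if and only if $\varphi\equiv c$ or $\varphi(q^\circ)=cq^\circ$ for some $c>0$. For every other such $\varphi$ and every $N$, some smooth periodic disturbance produces a hyperbolic strange attractor together with $N$ exponentially stable periodic responses having distinct attitudes.*

*Proof.* Sufficiency is Proposition 1. For the rest, choose $N+1$ disjoint closed balls in $SO(3)$. Orientation-preserving embeddings of these balls into their own interiors extend to a diffeomorphism that is isotopic to the identity through maps supported near the balls. Use linear contractions on $N$ of them. On the last, use an embedding that contains Plykin's planar hyperbolic attractor [21] with a transverse contraction.

Hyperbolic attractors persist under $C^1$-small perturbations [21]. Proposition 2 therefore realizes all of them on $\{s=0\}$, and they attract in the full state space because $s$ contracts. The Plykin attractor has positive entropy, so (B) fails. Two sinks have disjoint open basins, so (A) fails. ∎

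### E. Design Consequences & Limitations

**Meaning of the Threshold.** In physical units, Theorem 1 requires $\sup_t\|K^{-1}d\|<2\lambda$. This is the range of torques that the controller can balance statically, so no time variation within that range can destroy convergence. Raising the gains enlarges the range, but Theorem 2 applies at its edge for every ratio $k/\lambda$.

**Smoothing the Switch.** A smooth law treats $q$ and $-q$ alike exactly when $\varphi$ is odd. Among these laws, only the rotation matrix error has properties (A) and (B). In particular, replacing the sign by $\tanh(q^\circ/\delta)$ does not recover them.

**Local Tests Become Almost Global.** For the two exceptional laws, establishing exponential stability of one response to a recorded disturbance determines the long-term behavior from almost every initial state. This inference is invalid for every other smooth $\varphi$ and, by Remark 1, for $\varphi=\mathrm{sgn}$.

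**Limitations.** Property (A) does not assert that a stable response exists. For $\varphi\equiv1$ and constant $\|w\|>1$, the lifted flow is bounded in both time directions and there is none. Proposition 2 gives no bound on the amplitude or period of the disturbance. The results apply inside the cascade of [6] as long as the commanded attitude is twice differentiable and fed forward exactly, but they concern only the attitude error.

## IV. Concluding Remarks

With a gain proportional to the inertia tensor, the quaternion sliding controller is exponentially convergent below an explicit disturbance level and can be chaotic immediately above it. Among smooth replacements for its sign function, only the unsigned quaternion error and the rotation matrix error exclude chaos under all periodic disturbances. Two questions remain open: the threshold for a general matrix gain, and the least disturbance amplitude that creates a second attractor for a given smooth law.

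## V. Appendix

Below, $B(s)$ is the matrix of (5) with $c=1$. The set $\mathcal U$ and the curve $\gamma_n$ are as in the proof of Theorem 2.

**Lemma 2.** *Let $n$ be a unit vector. Then $\gamma_n(t)\in\mathcal U$ for $t>0$, and there is a smooth $F_n:\mathcal U\to\mathbb R$ with the following property. Let $\mathcal C$ be a compact subset of $\{(x,a)\in\mathcal U\times\mathbb R:a+F_n(x)>0\}$, and let $w\equiv mn$ with $m=\sqrt{1+\nu^2}$. For small $\nu>0$ and $(x,a)\in\mathcal C$, the solution of (3) from $x$ switches exactly once in $[0,\pi/\nu+a]$, transversally. As $\nu\to0$, its final state tends to $\gamma_n(a+F_n(x))$ in $C^r(\mathcal C)$ for every $r$.*

*Proof. Step 1: the threshold flow.* Let $\nu=0$. While $\|s\|\le1$,

$$\dot q^\circ=\|\vec q\,\|^2-\vec q^{\,\top}s\ge\|\vec q\,\|^2-1=-(q^\circ)^2.$$

So $\mathcal U$ is forward invariant, and solutions in it satisfy

$$q^\circ(t)\ge\big(t+1/q^\circ(0)\big)^{-1}.\tag{10}$$

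Along $\gamma_n$ we have $s=(1-2e^{-\kappa t})n$, $\dot q(0)=0$, and $\ddot q^\circ(0)=2\kappa>0$. Hence $\gamma_n$ enters $\mathcal U$ immediately and stays there.

*Step 2: the frozen lift.* Let $0\le\nu\le1$. For $\dot Z=B(w)Z$, the quantity $D=Z_*-w^\top\vec Z$ satisfies $\dot Z^\circ=D$ and $\dot D=-\nu^2Z^\circ$. Therefore

$$\begin{aligned}Z^\circ(t)&=Z^\circ(0)\cos\nu t+D(0)\frac{\sin\nu t}{\nu},\\ Z_*(t)-Z_*(0)&=\frac{n^\top(\vec Z(t)-\vec Z(0))}{m}=Z^\circ(0)\frac{\sin\nu t}{\nu}+D(0)\frac{1-\cos\nu t}{\nu^2},\end{aligned}\tag{11}$$

with limits understood at $\nu=0$. The part of $\vec Z$ orthogonal to $n$ obeys $\dot Z_\perp=-m\,n\times Z_\perp$. It follows that $\|e^{tB(w)}\|\le C(1+t^2)$ for all real $t$, uniformly in $\nu$.

*Step 3: the timing function.* For $x=(q_0,s_0)\in\mathbb S^3\times\mathbb R^3$, let $Z$ solve (5) with $Z(0)=(1,q_0)$ and $s=w+(s_0-w)e^{-\kappa t}$. Then $Y=e^{-tB(w)}Z$ satisfies

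$$\dot Y=e^{-\kappa t}\,e^{-tB(w)}\big(B(s_0)-B(w)\big)e^{tB(w)}\,Y.\tag{12}$$

The coefficient is affine in $s_0$ and continuous in $\nu$. Together with each derivative in $(t,s_0)$, it is $O(e^{-\kappa t/2})$, uniformly in $\nu$ and in bounded $s_0$. By Gronwall's inequality, $Y$ has a limit $Y_\infty$ that is smooth in $x$, with all $x$-derivatives continuous in $\nu$. Moreover,

$$Z(t)=e^{tB(w)}Y_\infty+O(e^{-\kappa t/4}),\tag{13}$$

and the remainder bound holds for each derivative in $(t,x)$. The limiting transition matrix preserves the quadratic form in Lemma 1, so it is invertible. Thus $Y_\infty=\rho\,(1,p)$ with $\rho>0$ and $p\in\mathbb S^3$.

Let $\nu=0$ and $x\in\mathcal U$, and suppose $p=(0,n)$. Then $B(n)Y_\infty=0$, so $Z^\circ$ decays exponentially by (13). But $Z_*$ increases from $1$, so $Z^\circ\ge q^\circ$, contradicting (10). Hence $p\neq(0,n)$, and using $p$ at $\nu=0$ we may define

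$$F_n(x)=\frac{p^\circ}{1-n^\top\vec p}=\frac{p^\circ(1+n^\top\vec p\,)}{(p^\circ)^2+\|p_\perp\|^2}.\tag{14}$$

*Step 4: the switch.* For small $\nu$, the quantity $D_\infty=\rho(1-m\,n^\top\vec p\,)$ has a positive lower bound on $\mathcal C$, and $f_\nu=\rho p^\circ/D_\infty\to F_n$ in $C^r$. By (11) and (13),

$$\frac{Z^\circ(t)}{D_\infty}=f_\nu\cos\nu t+\frac{\sin\nu t}{\nu}+O(e^{-\kappa t/4}).$$

Fix a large $L$, exceeding $|a|+|F_n|+1$ on $\mathcal C$. On $[L,\pi/\nu-L]$ the middle term is at least $2L/\pi$, so $Z^\circ>0$. On $[0,L]$, positivity for small $\nu$ follows from (10) by continuity. For $t=\pi/\nu+u$ with $|u|\le L$, we have, in $C^r$ in $(x,u)$,

$$Z^\circ/D_\infty\to-(F_n(x)+u),\qquad \nu^2Z/D_\infty\to(2,0,2n),\qquad s\to n.$$

The first zero of $Z^\circ$ is therefore simple, and it occurs at $u=u_\nu(x)$ with $u_\nu\to-F_n$ in $C^r$. The state at that moment tends in $C^r$ to $((0,n),n)$, which the reset (4) sends to $\gamma_n(0)$.

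After the reset, $q^\circ=0$ and $\dot q^\circ>0$. By closeness to $\gamma_n$, we have $\ddot q^\circ>0$ on an initial interval independent of $\nu$, and $q^\circ>0$ for the bounded time that remains. There is thus no second switch. The remaining time $a-u_\nu(x)$ tends to $a+F_n(x)$, and smooth dependence on data completes the proof. ∎

**Lemma 3.** *Let $n,\hat e$ be orthonormal, let $n'=-(n\cos\beta+\hat e\sin\beta)$, and let $h=F_n\circ\gamma_{n'}$. Then (9) holds with all derivatives on compact subsets of $y>0$.*

*Proof.* The state $\gamma_{n'}(\beta y)$ is smooth in $(\beta,y)$ and equals $((0,n),n)$ at $\beta=0$. Its $\beta$-derivative there is

$$\delta q=(0,\hat e),\qquad \delta s=\hat e-2\kappa y\,n.$$

At that state, with $\nu=0$, we have $Y\equiv(1,0,n)\in\ker B(n)$. Linearizing (12) gives

$$\delta Y_\infty=(0,0,\hat e)+\int_0^\infty e^{-\kappa t}e^{-tB(n)}\big(0,\,2\kappa y,\,n\times\hat e\big)\,dt.$$

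Make the plane orthogonal to $n$ a complex line by letting $\mathrm i$ act as $n\times$. The vector $(0,2\kappa y,n\times\hat e)$ has $D=0$. So $e^{-tB(n)}$ preserves its $Z^\circ$-component and multiplies its $Z_\perp$-component by $e^{\mathrm it}$. Hence

$$\delta p^\circ=2y,\qquad \delta p_\perp=\Big(1+\frac{\mathrm i}{\kappa-\mathrm i}\Big)\hat e=\frac{\kappa}{\kappa-\mathrm i}\,\hat e,\qquad \|\delta p_\perp\|=\mu.$$

Both $p^\circ/\beta$ and $p_\perp/\beta$ extend smoothly to $\beta=0$ with these values, while $n^\top\vec p\to1$. Substituting in (14) gives (9). ∎

**Lemma 4.** *Let $\mathfrak g$ be a closed, $SO(4)$-invariant Lie algebra of smooth vector fields on $\mathbb S^3$, and let $\mathcal H_l$ be the spherical harmonics of degree $l$. Suppose $\nabla U\in\mathfrak g$, where $U$ has nonzero components in both $\mathcal H_1$ and $\mathcal H_2$, or in some $\mathcal H_l$ with $l\ge3$. Then $\mathfrak g$ contains every even field.*

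*Proof.* Let $\Sigma=\{l\ge1:\nabla\mathcal H_l\subset\mathfrak g\}$. On $\mathcal H_l$ we have $\Delta=-\Lambda_l$, where $\Lambda_l=l(l+2)$.

*Step 1: if $X\in\mathfrak g$ and $\mathrm{div}X$ has a nonzero component in $\mathcal H_l$, then $l\in\Sigma$.* Rotate $X$ so that this component is nonzero at $\mathbf 1$, and average over the stabilizer of $\mathbf 1$. The averaged field points along meridians with magnitude depending only on $q^\circ$, so it is a gradient $\nabla V$. The $\mathcal H_l$-component of $\Delta V$ is still nonzero at $\mathbf 1$. The functions with gradient in $\mathfrak g$ form a closed invariant space, and the $\mathcal H_j$ are inequivalent irreducible representations. That space therefore contains $\mathcal H_l$. Taking real and imaginary parts extends the statement to the complexification of $\mathfrak g$.

*Step 2: two different degrees.* For $f\in\mathcal H_l$ and $g\in\mathcal H_{l'}$,

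$$\mathrm{div}[\nabla f,\nabla g]=(\Lambda_l-\Lambda_{l'})\nabla f\cdot\nabla g=\tfrac12(\Lambda_l-\Lambda_{l'})(\Delta+\Lambda_l+\Lambda_{l'})(fg).\tag{15}$$

The zonal harmonics $\chi_l$ are the characters of $SU(2)$, so

$$\chi_l\chi_{l'}=\chi_{|l-l'|}+\chi_{|l-l'|+2}+\dots+\chi_{l+l'}.$$

Let $l\ne l'$ belong to $\Sigma$. By Step 1, $\Sigma$ contains each index $j$ in this sum with $\Lambda_j\ne\Lambda_l+\Lambda_{l'}$. This covers the indices $j\le\max\{l,l'\}$ and the index $j=l+l'$. In particular, $1,2\in\Sigma$ implies $3\in\Sigma$. Applying Step 1 to $\nabla U$, we conclude that $\Sigma$ contains some $l\ge3$.

*Step 3: one degree $l\ge3$.* Write $q=(q_0,q_1,q_2,q_3)$, $\xi=q_0+\mathrm iq_1$, and $\eta=q_2+\mathrm iq_3$. Then $\xi^l,\eta^l,\bar\xi^l$ are harmonics of degree $l$. With the metric extended bilinearly,

$$\nabla\xi\cdot\nabla\eta=-\xi\eta,\qquad[\nabla\xi,\nabla\eta]=\xi\nabla\eta-\eta\nabla\xi.$$

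Consequently,

$$[\xi^{l-1}\nabla\xi,\ \eta^{l-1}\nabla\eta]=(2-l)X,\qquad X=(\xi\eta)^{l-1}(\xi\nabla\eta-\eta\nabla\xi).$$

This identity displays the two exceptions: the bracket is an infinitesimal rotation for $l=1$ and vanishes for $l=2$. For $l\ge3$, the field $X$ lies in the complexification of $\mathfrak g$, and $\mathrm{div}X=0$ by (15). Since $(\xi\nabla\eta-\eta\nabla\xi)\cdot\nabla\bar\xi=-2\eta$,

$$\mathrm{div}[X,\nabla\bar\xi^l]=-\Lambda_l\,X\cdot\nabla\bar\xi^l=2l\Lambda_l\,(\xi\bar\xi)^{l-1}\eta^l.$$

This homogeneous polynomial of degree $3l-2$ is a product of linear forms, so it is not divisible by the irreducible polynomial $\|q\|^2$. Its component in $\mathcal H_{3l-2}$ is therefore nonzero, and $3l-2\in\Sigma$.

Now apply Step 2 repeatedly. The pair $(l,3l-2)$ gives $2l-2$ and $2l$. These two give $2$ and $4$. The pair $(2,2j)$ gives $2j+2$ for each $j\ge2$. As $\mathfrak g$ is closed, it contains the gradient of every smooth even function.

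*Step 4: from gradients to all fields.* For even functions $f,g$,

$$A(f,g):=(\nabla^2g)\nabla f=\tfrac12\big([\nabla f,\nabla g]+\nabla(\nabla f\cdot\nabla g)\big)\in\mathfrak g.$$

Take an orthonormal basis $u_i$ of $\mathcal H_2$. By invariance, after a common rescaling, $\sum\nabla u_i\nabla u_i^\top=I$ on each tangent space and $\sum u_i^2$ is a constant $C$. Differentiating $\sum u_i^2=C$ twice and $\sum\|\nabla u_i\|^2=3$ once gives

$$\sum u_i\nabla u_i=0,\qquad\sum u_i\nabla^2u_i=-I,\qquad\sum(\nabla^2u_i)\nabla u_i=0.$$

The product rule then yields

$$\sum_iA(fu_i,gu_i)=4f\nabla g-g\nabla f+C\,A(f,g).$$

Adding $\nabla(fg)$ shows that $5f\nabla g\in\mathfrak g$. Finally, every even field $X$ equals $\sum(X\cdot\nabla u_i)\nabla u_i$, whose coefficients are even functions. ∎
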